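# Gated KKL: Output Prediction for Non-Linear Systems with Four Extra States

Claude

*Autonomous unpublished manuscript*

**Abstract.** An output predictor, in the sense of Janny, Andrieu, Nadri and Wolf, is a recurrent model that forgets its initial condition under every input and reproduces the outputs of a given system when fed its own readout. For a system of dimension $n$, the known general constructions use at least $2n+1$ states. We show that forgetting does not require this doubling. Every smooth, instantaneously observable system on a compact invariant subset of $\mathbb R^n$ has a smooth output predictor of dimension $n+4$, with any prescribed contraction rate. Its last $n$ coordinates converge to the state itself, so no map has to be inverted. In the same class of systems, a Kazantzis-Kravaris/Luenberger (KKL) predictor may need $2n-1$ states. If one only asks for an approximate forecast at a fixed horizon, four states suffice, whatever the dimension of the system.

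## I. INTRODUCTION

### A. Context

A recurrent model that forecasts a dynamical system has two tasks. It must synchronize with the measured signal from an arbitrary initial state, and it must then continue the signal on its own. Janny, Andrieu, Nadri and Wolf [1] formalized these as *uniform contraction* and the *generating model* property. They obtained both with the KKL structure $\dot z=Az+by$ [2]–[4] in dimension $2n+2$, and compared it experimentally with recurrent networks and gated recurrent units (GRUs) [5]. Their framework also describes reservoir computing [6].

The second task alone needs only $n$ states, since the system generates its own outputs. Yet every general solution of both tasks that we know of doubles this number. The best bound for KKL observers is $2n+1$ [7]. The same number appears for delay coordinates [8], for linear reservoirs [9], and for contracting recurrent neural networks [10, Thm. 4.14]. The non-linear contractions of [11], [12] store enough output derivatives to identify the state, which may take even more. The factor two can be removed from delay embeddings by discarding a null set of states [13], but the reconstruction is then not continuous in general.

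In this paper, we prove that $n+4$ states are enough. The additional states are scalar filters, two of which have an input-dependent forgetting rate, as in a GRU. Together with an elementary lower bound, this shows that a non-linear recurrence can be asymptotically twice as compact as every linear one.

The closest low-dimensional designs are the Riemannian observers of Sanfelice and Praly [14], which have exactly $n$ states. We borrow their use of an observability Gramian as a metric. The differences are the following:

- Beyond local convergence, their design needs a geodesic condition on the level sets of the output. We assume observability only.
- Our system contracts under every input, including signals that the plant cannot produce.
- Our metric depends on the four auxiliary states and not on the estimate.

Observers in the original coordinates are also obtained in [15], but in the dimension of the underlying immersion.

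Several other ingredients have precedents. A coarse global estimator is combined with a local observer in [16]. Digits are stored in a real variable in [17]. Shifted grids whose boundaries cannot all be met at once come from the superposition theorems [18]. Timers enter Lyapunov functions in [19]. The new step is a three-dimensional contraction that locates every trajectory, at frequent times and to any given accuracy, and that signals when its answer is valid.

### B. The minimal dimension problem

Consider the system
$$\dot x=f(x),\qquad y=h(x),\tag{1}$$
where $f:\mathbb R^n\to\mathbb R^n$ and $h:\mathbb R^n\to\mathbb R$ are $C^\infty$. Its flow is denoted by $X(x,t)$. Let $\mathcal O$ be a compact set, invariant in both time directions, and let $Y_{\mathcal O}$ be the set of outputs $t\mapsto h(X(x_0,t))$, $t\ge0$, with $x_0\in\mathcal O$. Cutting off $f$ and $h$ away from $\mathcal O$, we take them compactly supported.

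Our question is: *how many states does a recurrent model need in order to generate $Y_{\mathcal O}$, if it must forget its initial condition under every input?*

Section II gives the definitions, Section III the constructions and Section IV the lower bounds. All proofs are in the Appendix.

## II. PREDICTORS AND OBSERVABILITY

### A. Uniform contraction and output predictor

Let $G:\mathbb R^m\times\mathbb R\to\mathbb R^m$ be locally Lipschitz, and let $Z(z_0,t,y)$ be the solution from $z_0$ of
$$\dot z=G(z,y).\tag{2}$$

**Definition 1** ([1], [20]). System (2) is a **uniform exponential contraction** of rate $\lambda>0$ if there is $M$ such that, for every locally integrable $y$, solutions exist for $t\ge0$ and
$$|Z(z_a,t,y)-Z(z_b,t,y)|\le Me^{-\lambda t}|z_a-z_b|\qquad\forall z_a,z_b\in\mathbb R^m .$$

**Definition 2** ([1]). Let $\psi:\mathbb R^m\to\mathbb R$ be continuous. The pair $(G,\psi)$ is an **output predictor** for $Y_{\mathcal O}$ if

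- system (2) is a uniform exponential contraction;
- the system $\dot z=G(z,\psi(z))$ has unique forward solutions, and each $y\in Y_{\mathcal O}$ equals $\psi(z(\cdot))$ for one of them.

Uniqueness of solutions is implicit in [1]. Without it, the forecast is not defined.

### B. Instantaneous observability

**Assumption 1.** For every $\tau>0$:

- (A1) two distinct points of $\mathcal O$ have distinct outputs on $[-\tau,0]$;
- (A2) for $x\in\mathcal O$ and $\delta x\in\mathbb R^n\setminus\{0\}$, the function $t\mapsto\frac{\partial h(X(x,t))}{\partial x}\delta x$ is not identically zero on $[-\tau,0]$.

By invariance of $\mathcal O$, both properties then hold on every time interval.

**Remark 1.** For analytic systems, Assumption 1 is equivalent to the two distinguishability conditions of [1, Prop. 2], by analytic continuation in time. For smooth systems, it holds whenever some map $(h,L_fh,\dots,L_f^Nh)$ is an injective immersion on $\mathcal O$, however large $N$ is. This is a generic property [8].

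## III. A SOLUTION VIA GATED FILTERS

### A. An output predictor of dimension $n+4$

**Theorem 1.** *Let Assumption 1 hold and let $\lambda>0$. There exist a $C^\infty$, globally Lipschitz map $G:\mathbb R^{n+4}\times\mathbb R\to\mathbb R^{n+4}$ and a bounded map $\Omega:\mathcal O\to\mathbb R^4$ with the following properties. Here $T(x)=(\Omega(x),x)$, and $\hat x$ denotes the last $n$ coordinates of $z$.*

1. *System (2) is a uniform exponential contraction of rate $\lambda$.*
2. *For each $x_0\in\mathcal O$, the function $T(X(x_0,t))$ solves (2) with $y(t)=h(X(x_0,t))$. Hence, from every $z_0\in\mathbb R^{n+4}$,*
$$|\hat x(t)-X(x_0,t)|\le Me^{-\lambda t}|z_0-T(x_0)| .$$
3. *With $\psi(z)=h(\hat x)$, the pair $(G,\psi)$ is an output predictor for $Y_{\mathcal O}$.*

The proof is given in Appendices A to C.

**Remark 2.** Since $G$ and $\psi$ have bounded derivatives, the forecast bound of [1, Prop. 1] applies. Theorem 1 is also an observer theorem: four auxiliary states give a global exponential observer in the original coordinates. If (1) splits into an observable subsystem and an unobserved subsystem driven by it, $n$ can be replaced by the dimension of the former, provided it satisfies Assumption 1.

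### B. Structure of the predictor

Up to cutoffs and a change of time scale, the predictor is
$$\begin{aligned}
\dot w&=y-w,\\
\dot v&=-a(w,y)\,v+b_1(w,y),\\
\dot u&=-a(w,y)\,u+b_2(w,y)\,v,\\
\dot r&=-r+b_3(w,v),\\
\dot{\hat x}&=F(\hat x,w,v,u,r,y),
\end{aligned}\tag{3}$$
where $a\ge1$ is a forget gate.

A contraction cannot oscillate under a constant input, so it has no clock of its own. We use the filtered output $w$ instead. While $w$ crosses a short interval, quantized samples of $y$ are written as the digits of $u/v$. By (A1), these digits locate $x$ accurately.

A continuous quantizer must fail on some inputs. When a sample is too close to a threshold, the gate erases both $u$ and the validity flag $v$. The trajectories form an $n$-parameter family, so generic thresholds let each of them fail in at most $n$ intervals. A success therefore comes soon, unless $x$ is near an equilibrium, in which case $w$ alone locates it.

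Each success selects a local observer, which contracts $\hat x$ strongly. Between successes, $\hat x$ follows a copy of the plant. The timer $r$ limits how long this may last.

### C. Approximate prediction with four states

The first three filters do not grow in number with $n$. This gives a second result.

**Theorem 2.** *Assume (A1). Let $\varphi:\mathcal O\to\mathbb R$ be continuous and let $\varepsilon,\lambda>0$. There is a $C^\infty$, globally Lipschitz, uniform exponential contraction of rate $\lambda$ on $\mathbb R^4$ whose last coordinate $\hat\varphi$, when driven by the output of (1), satisfies*
$$|\hat\varphi(t)-\varphi(X(x_0,t))|\le\varepsilon+M'e^{-\lambda t}(1+|z_0|)$$
*for some constant $M'$ and all $x_0\in\mathcal O$, $z_0\in\mathbb R^4$, $t\geq0$.*

The proof is in Appendix D. With $\varphi=h(X(\cdot,p))$, the last coordinate is a forecast of $y(t+p)$.

**Remark 3.** Linear filters have no such property. Take an observable linear system with skew-symmetric dynamics, with $\mathcal O$ the unit ball and $\varphi(x)=|x|^2$. The steady state of a KKL filter is linear in $x$. If $m<n$, it takes the same value at $0$ and at some unit vector, so every readout has steady-state error at least $1/2$.

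## IV. COMPARISON WITH KKL

### A. Lower bounds

The next statement shows that Theorem 1 is optimal up to its additive constant, and that it needs both non-linearity and observability.

**Proposition 1.** *Let $n\ge2$.*

1. *There is a system (1) satisfying Assumption 1 for which every output predictor has $m\ge n$, and every output predictor with $G(z,y)=Az+by$ has $m\ge2n-1$.*
2. *There is a system (1) satisfying (A2) but not (A1) for which every output predictor has $m\ge 2n-1$.*

The proof is in Appendix E. With [1, Prop. 2], we obtain the following worst-case dimensions.

| | Linear recurrence | Any uniform contraction |
|---|---|---|
| Under Assumption 1 | between $2n-1$ and $2n+2$ | between $n$ and $n+4$ |
| Without observability | at least $2n-1$ | at least $2n-1$ |

### B. Limitations

Theorem 1 improves on $2n+1$ for $n\ge4$, and it beats every KKL predictor of the first system in Proposition 1 for $n\geq6$. It concerns dimension only. The construction uses $f$ and $h$, and its gains and overshoot $M$ can be very large. We do not claim that a standard GRU realizes it, or that training finds it. Non-analytic systems that are distinguishable only over long windows are not covered.

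## V. CONCLUSION

For instantaneously observable systems, uniform contraction costs at most four states beyond those of the plant, while linearity of the recurrence can cost $n-1$. Two questions remain open: the smallest possible additive constant, and the trade-off between dimension and sensitivity to noise.

## VI. APPENDIX

We write $\operatorname{He}(S)=S+S^\top$. All cutoffs are smooth with values in $[0,1]$.

It suffices to prove Theorems 1 and 2 for $\lambda=1/2$. Indeed, (A1) and (A2) are preserved when $f$ is replaced by $f/(2\lambda)$. If $G$ has rate $1/2$ for that system, then $2\lambda G$ has rate $\lambda$ for (1).

### A. Contraction along the true outputs is enough

Split $z$ into blocks $z_1,z_2,\dots$ and consider a smooth triangular system $\dot z_i=F_i(z_i,z_{<i},y)$. Suppose that, for $z_i$ outside a fixed ball, $F_i$ coincides with a smooth map that is affine in $z_i$.

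**Lemma 1.** *Let $\Sigma$ be a compact set of pairs $(z,y)$, and let $\Sigma_i$ be its projection on $(z_{<i},y)$. Suppose there are smooth positive definite matrices $P_i(z_{<i})$ such that*
$$\dot P_i+\operatorname{He}\Big(P_i\frac{\partial F_i}{\partial z_i}\Big)\le-2P_i\tag{4}$$
*for all $(z_{<i},y)\in\Sigma_i$ and all $z_i$, where $\dot P_i$ is the derivative along the earlier blocks. Then some $C^\infty$, globally Lipschitz $G$ coincides with $(F_i)_i$ on $\Sigma$ and defines a uniform exponential contraction of rate $1/2$.*

*Proof.* We construct $G_i$ inductively, so that $G_i+\kappa_iz_i$ has compact support in $(z_{\le i},y)$ for some constant $\kappa_i$.

Modify $P_i$ outside a large ball so that it stays positive definite and equals the identity outside a compact set. Compute $\dot P_i$ along $G_{<i}$. It is unchanged on $\Sigma_i$ and bounded everywhere, so we can choose $\kappa_i$ with $\dot P_i-2\kappa_iP_i\le-2P_i$ everywhere.

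Since $F_i$ is affine for large $z_i$, inequality (4) holds with $7/4$ in place of $2$, for all $z_i$, on a neighborhood of $\Sigma_i$. Let $\sigma(z_{<i},y)$ be a cutoff compactly supported in this neighborhood and equal to $1$ on $\Sigma_i$. Let $\chi(z_i)$ be a compactly supported cutoff equal to $1$ on the values that $z_i$ takes in $\Sigma$. Set
$$G_i=\sigma\chi F_i-(1-\sigma\chi)\kappa_iz_i .$$
Its Jacobian in $z_i$ is a convex combination of $\partial F_i/\partial z_i$ and $-\kappa_iI$, plus the term $\sigma(F_i+\kappa_iz_i)\nabla\chi^\top$. This term is at most a constant times $(1+|z_i|)|\nabla\chi|$. It can be made arbitrarily small by taking for $\chi$ a slowly varying function of $\log(1+|z_i|^2)$. We thus obtain
$$\dot P_i+\operatorname{He}\Big(P_i\frac{\partial G_i}{\partial z_i}\Big)\le-\tfrac32P_i\qquad\forall(z,y).$$

For any input, the variational equation of (2) is block triangular with bounded coefficients. Its diagonal blocks have transition matrices bounded by $Ce^{-3(t-t')/4}$. Variation of constants gives $|\partial Z/\partial z_0|\le Me^{-t/2}$, uniformly in $z_0$ and $y$. Integrating along the segment $[z_a,z_b]$ concludes the proof. ∎

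### B. Locating the state with three filters

Only (A1) is used in this part. Along a complete trajectory in $\mathcal O$, each scalar filter in (3) has a unique solution that is bounded on $\mathbb R$. By uniqueness, its value is a function of the current state $x$. We call the trajectory, together with these solutions, a *true trajectory*. In particular,
$$w=W(x):=\int_{-\infty}^0e^{t}h(X(x,t))\,dt,$$
and $W$ is continuous. Let $C_0>0$ bound $|\dot y|$, $|\dot w|$ and $|\ddot w|$ on all true trajectories.

**Slow motion.** Let $\mathcal E$ be the set of equilibria in $\mathcal O$. On $\mathcal E$, we have $W=h$, and $h$ is injective by (A1). Fix $\tau>0$ and a relatively open set $\mathcal N\subset\mathcal O$ containing $\mathcal E$. There is $\eta>0$ such that
$$|\dot w|\le4\eta\ \text{ on }[t-\tau,t]\quad\Longrightarrow\quad x(t)\in\mathcal N.\tag{5}$$
Otherwise, compactness gives $x\in\mathcal O\setminus\mathcal N$ with $\dot w=0$ on $[-\tau,0]$. Its output is constant there. By (A1), $X(x,t)=x$ for $t\in[-\tau/2,0]$, so $x\in\mathcal E$, a contradiction.

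**Cells and crossings.** Put $\tau'=\min(\tau,\eta/C_0)$, and fix $\ell>0$ with
$$7\ell\le\min\{\eta,\ \eta^2/(4C_0)\},\qquad 14(n+2)\ell\le3\eta\tau'.\tag{6}$$
The *cells* are the finitely many intervals $I_k=[7k\ell,7(k+1)\ell]$, $k\in\mathbb Z$, that meet $W(\mathcal O)$. On $I_k$, define the phase and the oriented speed by
$$\vartheta=\operatorname{dist}(w,14\ell\mathbb Z)/\ell\in[0,7],\qquad s=(-1)^k(y-w).$$
Inside a cell, $\dot\vartheta=s/\ell$. Even cells serve for increasing $w$, and odd cells for decreasing $w$.

A *crossing* of $I_k$ is a piece of true trajectory in that cell along which $\vartheta$ runs from $0$ to $7$ with $s\ge\eta/2$. We parametrize it by the phase, as a smooth curve $\xi:[0,7]\to\mathcal O$. Crossings last at most $14\ell/\eta$, and they form a compact set for uniform convergence. By (6) and $|\ddot w|\le C_0$, a true trajectory with $s\ge\eta$ at some time is within a crossing at that time.

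**Lemma 2.** *Fix $\tau,\mathcal N,\eta,\ell$ as above. For every $\epsilon>0$, there exist smooth functions $a\ge1$, $b_1$, $b_2$ of $(w,y)$, and finitely many crossings $\xi_{kj}$ of the cells $I_k$, indexed by integers $j$, such that the following holds on every true trajectory.*

1. *If $w\in I_k$, $3\le\vartheta\le6$ and $v\ge1/8$, then $s>\eta$, $\dot v\le0$, and for some $j$,*
$$|u/v-j|<1/4,\qquad|x-\xi_{kj}(\vartheta)|\le\epsilon .$$
2. *If $x(t)\notin\mathcal N$, then $[t-2\tau,t]$ contains a crossing on which $v\ge1/2$ for $3\le\vartheta\le6$.*

*Proof.* **Step 1: sampling.** Take reading phases $2<\vartheta_1<\dots<\vartheta_N<3$ that are $\delta$-dense in $[2,3]$. For small $\delta$, we claim that two crossings of the same cell whose outputs differ by at most $\delta$ at every reading phase are within $\epsilon$ of each other at all phases.

If not, let $\delta\to0$. Compactness gives two distinct crossings of one cell with the same output for $\vartheta\in[2,3]$. The quantity $dt/d\vartheta=\ell/s$ depends only on $(w,y)$. The two outputs therefore agree as functions of time, up to a translation. This contradicts (A1). Fix such a $\delta$.

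**Step 2: thresholds in general position.** Give each cell an offset $o_k\in\mathbb R$ and the thresholds $o_k+\delta\mathbb Z$. A *marked point* of $I_k$ is a pair $(w,y)$ in which $w\in I_k$ is at a reading phase and $y$ is a threshold of $I_k$.

Fix reading positions $w_0,\dots,w_n$ in $n+1$ distinct cells. Consider the solution of the smooth system $\dot x=f(x)$, $\dot w=h(x)-w$ starting from $(x,w_0)$, with $x\in\mathbb R^n$. The set
$$\{(x,t_1,\dots,t_n):\ w(t_i)=w_i,\ \dot w(t_i)\ne0\ \text{ for }1\le i\le n\}$$
is an $n$-dimensional manifold, by the implicit function theorem. Its image under the smooth map $(y(0),y(t_1),\dots,y(t_n))$ has measure zero in $\mathbb R^{n+1}$.

There are only countably many choices of reading positions and of translations in $\delta\mathbb Z^{n+1}$. Hence we can fix the offsets so that no true trajectory passes, with $\dot w\neq0$, through marked points of $n+1$ distinct cells.

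We use the maximum norm in the $(w,y)$ plane. By compactness, there is $\rho>0$ with the following property:

> (∗) A piece of true trajectory of duration $\tau'$ on which $|\dot w|\ge3\eta$ comes within $3\rho$ of marked points of at most $n$ cells.

We also require $2\rho<\min(\delta,\ell,\eta)$.

**Step 3: the filters.** Let $D$ be the closed set of pairs $(w,y)$ for which $w$ is an endpoint of a cell, or $s\le\eta$, or the distance to a marked point is at most $\rho$. Let $d$ be a cutoff equal to $1$ within distance $\rho$ of $D$, and to $0$ at distance at least $2\rho$.

Choose smooth functions $\pi_0,\dots,\pi_N\ge0$ of integral one. The function $\pi_0$ is supported in $(1,2)$. For $i\ge1$, $\pi_i$ is supported in $(2,3)$, within $\rho/\ell$ of $\vartheta_i$.

For each cell, give distinct numbers in $\{0,\dots,B-1\}$ to the intervals between consecutive thresholds that meet $h(\mathcal O)$, where $B\geq2$ is a large integer. Let $S_k(y)$ be a smooth function that equals this number whenever $y\in h(\mathcal O)$ is at distance at least $\rho$ from the thresholds. Set $a=1+Kd$ and, on $I_k$,
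$$b_1=\frac s\ell\,\pi_0(\vartheta),\qquad b_2=\frac s\ell\,S_k(y)\sum_{i=1}^NB^{i-1}\pi_i(\vartheta).$$
Both functions are extended by zero outside the cells.

Suppose that a crossing of $I_k$ avoids $D$ for $2\le\vartheta\le3$. Then $S_k(y)$ is constant while $\vartheta$ is within $\rho/\ell$ of a given reading phase and in $[2,3]$. Hence $j=\int b_2\,dt$ is an integer, whose digits in base $B$ are the numbers of the intervals containing the $N$ samples. We call $j$ the *code* of the crossing. For each pair $(k,j)$ that occurs, choose one such crossing $\xi_{kj}$. By Step 1, every crossing of $I_k$ with code $j$ is within $\epsilon$ of it.

Since $a\ge1$, the values of $v$ and $u$ on true trajectories are bounded independently of $K$. If $(w,y)\in D$ at some time, then $a=1+K$ during the preceding $\rho/C_0$ units of time. We can thus fix $K$ so large that
$$(w,y)\in D\quad\Longrightarrow\quad|v|,|u|\le1/100.\tag{7}$$

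**Step 4: proof of 1.** Suppose that the hypotheses hold at time $t$. By (7), $(w,y)\notin D$. Let $t_0<t$ be the last time in $D$. It exists because, outside $D$, the phase increases at speed greater than $\eta/\ell$. On $(t_0,t]$, the trajectory stays in $I_k$ with $s>\eta$, so it is part of a crossing.

We must have $\vartheta(t_0)<2$. Otherwise $b_1=0$ on $[t_0,t]$, and (7) gives $|v(t)|\le1/100$. The crossing therefore has a code $j$.

Let $t_1\in(t_0,t)$ be the time at which $\vartheta=2$. Since $b_2=0$ on $[t_0,t_1]$, we have $|u(t_1)|\le1/100$. On $[t_1,t]$ we have $b_1=0$. Thus $v$ is positive and decreasing there, $v(t_1)\ge1/8$, and
$$\frac{d}{dt}\,\frac uv=b_2 .$$
Note that the gate cancels in this ratio. It follows that $|u(t)/v(t)-j|\le8/100$, which proves 1.

**Step 5: proof of 2.** By (5), $|\dot w(t')|>4\eta$ for some $t'\in[t-\tau,t]$. Then $|\dot w|\ge3\eta$ on $[t'-\tau',t']$. By (6), this interval contains crossings of $n+1$ distinct cells. By (∗), one of them stays farther than $3\rho$ from the marked points of its cell.

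On this crossing, $a=1$ for $1\le\vartheta\le6$. By (7), $|v|\le1/100$ for $\vartheta\le1$. The crossing lasts at most $7\ell/(3\eta)\le1/3$, and $b_1\geq0$ has integral one along it. Hence $v\ge e^{-1/3}-1/100>1/2$ for $3\le\vartheta\le6$. ∎

**Selectors.** Fix three cutoffs:

- $\chi_v$ is nondecreasing, equal to $0$ on $(-\infty,1/8]$ and to $1$ on $[1/4,\infty)$;
- $\chi_u$ is equal to $1$ on $[-1/4,1/4]$ and supported in $(-1/2,1/2)$;
- $\chi_r$ is nonzero and supported in $(4,5)$.

Define
$$\sigma_{kj}=\mathbf 1_{I_k}(w)\,\chi_v(v)\,\chi_u(u/v-j),\qquad\Delta=\frac{\ell}{C_0}\int\chi_r ,$$
with $\sigma_{kj}=0$ for $v\le1/8$. The selectors will only multiply functions that vanish near the endpoints of the cells, so the products are smooth.

Consider a true trajectory at a time when $3<\vartheta<6$ and $v>1/8$. The selector given by Lemma 2 equals $\chi_v(v)$ at all nearby times, and the other selectors vanish. Moreover, $\int\chi_r(\vartheta)\,dt\ge\Delta$ on each crossing. The constant $\Delta$ does not depend on $\epsilon$.

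### C. Proof of Theorem 1

We use the following localization at a point $\xi$, with radius $\epsilon$. Let $f_\xi^{\rm aff}$ be the first-order Taylor polynomial of $f$ at $\xi$. Let $\chi_0$ be a fixed compactly supported cutoff equal to $1$ on the unit ball. Set
$$f^\xi(\hat x)=f_\xi^{\rm aff}(\hat x)+\chi_0\Big(\frac{\hat x-\xi}\epsilon\Big)\big(f-f_\xi^{\rm aff}\big)(\hat x),$$
and define $h^\xi$ in the same way. These maps equal $f$ and $h$ for $|\hat x-\xi|\le\epsilon$, and they are affine outside a ball. Their Jacobians are everywhere within $C\epsilon$ of $Df(\xi)$ and $Dh(\xi)$, where $C$ is independent of $\xi$ and $\epsilon$.

**Step 1: an observer near the equilibria.** We construct a smooth bounded matrix $P_0(w)\ge I$, a smooth field $F_0(\hat x,w,y)$ and a relatively open set $\mathcal N\supset\mathcal E$. On true trajectories, whenever $x\in\mathcal N$, they will satisfy
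$$F_0(x,w,y)=f(x),\qquad\dot P_0+\operatorname{He}\Big(P_0\frac{\partial F_0}{\partial\hat x}\Big)\le-4P_0\quad\forall\hat x.\tag{8}$$

If $\mathcal E$ is empty, take $P_0=I$, $F_0=0$ and $\mathcal N=\emptyset$. Otherwise, for $e\in\mathcal E$, the pair $J_e=Df(e)$, $H_e=Dh(e)$ is observable by (A2). Fix $q>7+2\sup|Df|$ and set
$$P_e=c\int_0^\infty e^{-qt}\exp(-tJ_e)^\top H_e^\top H_e\exp(-tJ_e)\,dt,\qquad K_e=\tfrac c2P_e^{-1}H_e^\top .$$
By compactness, we can choose $c$ so that $P_e\ge2I$ on $\mathcal E$. Differentiating the integrand gives $qP_e+\operatorname{He}(P_eJ_e)=cH_e^\top H_e$, and hence
$$\operatorname{He}\big(P_e(J_e-K_eH_e)\big)=-qP_e .$$

Since $h$ is injective on the compact set $\mathcal E$, the quantities $e,P_e,K_e$ are continuous functions of $h(e)$. Approximate the last two by smooth bounded functions $P_0\ge I$ and $K_0$ on $\mathbb R$, closely enough that $\operatorname{He}(P_0(J_e-K_0H_e))\le-6P_0$ at $w=h(e)$.

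Next take $\epsilon_0$ small, and a smooth bounded function $\xi_0$ with $|\xi_0(h(e))-e|<\epsilon_0$ on $\mathcal E$. Using the localization of radius $\epsilon_0$, set
$$F_0=f^{\xi_0(w)}(\hat x)+K_0(w)\big(y-h^{\xi_0(w)}(\hat x)\big).$$
At $x=e$ we have $\dot w=0$, and the Jacobian of $F_0$ is $J_e-K_0H_e+O(\epsilon_0)$, uniformly in $\hat x$. For small $\epsilon_0$, the inequality in (8) holds there with $5$ in place of $4$. By continuity, (8) holds on a neighborhood $\mathcal N$ of $\mathcal E$.

Finally, fix $L\ge0$ such that, on all true trajectories,
$$\dot P_0+\operatorname{He}\big(P_0Df(\hat x)\big)\le LP_0\qquad\forall\hat x.\tag{9}$$

Choose $\eta$ and $\ell$ as in Appendix B, for this $\mathcal N$ and for $\tau=1$. The accuracy $\epsilon$ in Lemma 2 will be chosen last. None of the constants in Steps 2 and 3 depends on it.

**Step 2: the timer.** Set $b_3=\chi_r(\vartheta)\chi_v(v/2)\in[0,1]$ and $r_*=e^{-2}\Delta$. By the second part of Lemma 2, $x\notin\mathcal N$ implies $r\ge r_*$. Let $\beta(r)$ be a cutoff equal to $1$ for $r\le r_*/2$ and to $0$ for $r\ge r_*$. On true trajectories,
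$$\beta(r)\ne0\quad\Longrightarrow\quad x\in\mathcal N.\tag{10}$$

Define
$$\omega(r)=\exp\int_0^r(L+4)\frac{1-\beta(r')}{r'}\,dr',\qquad C_1=\frac{2(L+4)}{r_*}.$$
The integrand vanishes for $r'\le r_*/2$, so $\omega$ is smooth on $\mathbb R$. Since $\dot r=-r+b_3$,
$$\dot\omega/\omega\le-(L+4)(1-\beta)+C_1b_3.\tag{11}$$

**Step 3: Gramians.** For a crossing $\xi$, let $\nu(\vartheta)$ be the value of $\dot\vartheta$ along it, and put $J=Df(\xi)$ and $H=Dh(\xi)$. Fix a nonzero cutoff $\chi_o$ supported in $(3,4)$. Define $\Gamma(\vartheta)$ by
$$\nu\Gamma'+\operatorname{He}(\Gamma J)=2\chi_oH^\top H,\qquad\Gamma(0)=0.\tag{12}$$
For a solution $\delta x$ of the variational equation of (1) along $\xi$, this gives
$$\delta x^\top\Gamma\,\delta x=2\int\chi_o\,|H\delta x|^2\,dt,$$
where the integral starts at the beginning of the crossing. Thus $\Gamma\ge0$, and $\Gamma=0$ for $\vartheta\le3$. By (A2), $\Gamma>0$ for $\vartheta\ge4$. Since the crossings form a compact set, $\Gamma$ and $\Gamma'$ are uniformly bounded, and $\Gamma\ge\gamma I$ for $\vartheta\ge4$ with a common $\gamma>0$.

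Let $\chi_e$ be a nonincreasing cutoff equal to $1$ for $\vartheta\le5$ and to $0$ for $\vartheta\ge6$. Set
$$\mu(\vartheta)=\Lambda e^{-\Theta\vartheta}\chi_e(\vartheta),\qquad\Theta=(2C_1+4)\,\ell/\eta,$$
where $\Lambda$ is so large that $\Lambda e^{-5\Theta}\gamma I\ge P_0(w)$ for all $w$.

**Step 4: the observer.** Apply Lemma 2 with accuracy $\epsilon$, and localize at the points $\xi_{kj}(\vartheta)$ with the same radius. Let $\Gamma_{kj}$ and $H_{kj}$ be the matrices of the crossing $\xi_{kj}$. Define
$$\alpha_{kj}=\mu(\vartheta)\,\sigma_{kj},\qquad\Pi=\sum_{k,j}\alpha_{kj}\Gamma_{kj},\qquad Q=P_0+\Pi,$$
and define $F$ by
$$QF=P_0\big[(1-\beta)f(\hat x)+\beta F_0\big]+\sum_{k,j}\alpha_{kj}\Big[\Gamma_{kj}f^{\xi_{kj}}(\hat x)+\chi_oH_{kj}^\top\big(y-h^{\xi_{kj}}(\hat x)\big)\Big].\tag{13}$$
The matrix $Q\ge I$ is smooth and depends only on $(w,v,u)$. The field $F$ is smooth, and it is affine in $\hat x$ outside a fixed ball.

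Put $\hat x=x$ on a true trajectory. By (8) and (10), the first bracket in (13) equals $f(x)$. By Lemma 2, any active term of the sum has $|x-\xi_{kj}|\le\epsilon$, so the sum equals $\Pi f(x)$. Hence $F=f(x)$, and **every true trajectory solves (3) with $\hat x=x$.**

**Step 5: the contraction inequality.** Let $(w,v,u,r,y)$ follow a true trajectory, and let $\hat x$ be arbitrary. We claim that
$$\dot Q+\operatorname{He}\Big(Q\frac{\partial F}{\partial\hat x}\Big)\le\big[(1-\beta)L-4\beta\big]P_0-(2C_1+4)\Pi+C_2\epsilon I,\tag{14}$$
where $C_2$ does not depend on $\epsilon$.

By (8)–(10), $\dot P_0$ and the first bracket of (13) contribute at most the first term on the right.

If $v\le1/8$ or $\vartheta\notin(3,6)$, the sum in (13) vanishes for all $\hat x$, and $\Pi=0$. Then also $\dot\Pi=0$, because $\Pi$ is smooth and positive semidefinite. So (14) holds in this case.

Otherwise, a single term is present, with $\alpha=\mu(\vartheta)\chi_v(v)$. Lemma 2 gives $\dot v\le0$ and $\dot\vartheta\ge\eta/\ell$, so
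$$\dot\alpha\le-(2C_1+4)\alpha .$$
By (12), the contribution of this term and of $\dot\Pi$ is
$$\dot\alpha\,\Gamma+\alpha(\dot\vartheta-\nu)\Gamma'+\alpha\operatorname{He}\Big(\Gamma(Df^\xi-J)-\chi_oH^\top(Dh^\xi-H)\Big).$$
The first summand is at most $-(2C_1+4)\Pi$. For the others, note that $\alpha\le\Lambda$ and $|\dot\vartheta-\nu|=|h(x)-h(\xi)|/\ell=O(\epsilon)$. Both Jacobian differences are also $O(\epsilon)$. The bounds of Step 3 hold for all crossings, so the resulting constant $C_2$ is independent of $\epsilon$. This proves (14).

If $b_3>0$, then $v>1/4$ and $4<\vartheta<5$, so $\Pi\ge P_0$ by the choice of $\Lambda$. Therefore $b_3Q\le2\Pi$ at all times. With (11), this gives
$$\frac{\dot\omega}\omega\,Q\le-(L+4)(1-\beta)P_0+2C_1\Pi .$$
Add this to (14). The metric $P=\omega(r)Q$ satisfies
$$\dot P+\operatorname{He}\Big(P\frac{\partial F}{\partial\hat x}\Big)\le\omega\,(-4Q+C_2\epsilon I)\le-3P,$$
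once we choose $\epsilon$ with $C_2\epsilon\le1$.

**Step 6: conclusion.** Let $\Omega(x)$ be the value of $(w,v,u,r)$ on the true trajectory through $x$. Let $\Sigma$ be the closure of the bounded set $\{(\Omega(x),x,h(x)):x\in\mathcal O\}$.

The four scalar blocks of (3) satisfy (4) with $P_i=1$. The last block satisfies it with the metric $P$, by Step 5 and continuity. Lemma 1 provides $G$ and proves the first statement.

Since $G$ agrees with (3) on $\Sigma$, Step 4 gives the second statement. Finally, $\psi(T(x))=h(x)$, so $T(X(x_0,t))$ solves the globally Lipschitz system $\dot z=G(z,\psi(z))$ and produces the required output. This proves the third statement. ∎

### D. Proof of Theorem 2

By uniform approximation, we may assume that $\varphi$ is smooth on $\mathbb R^n$. Since $\varepsilon$ is arbitrary, it suffices to obtain the error $4\varepsilon$.

As $h$ is injective on $\mathcal E$, there is a smooth function $\varphi_0$ with $|\varphi_0(h(e))-\varphi(e)|<\varepsilon$ on $\mathcal E$. The continuous function
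$$R=\varphi_0\circ W-\varphi-L_f\varphi$$
satisfies $|R|<\varepsilon$ on a relatively open set $\mathcal N\supset\mathcal E$, and $|R|\le C_3$ on $\mathcal O$ for some $C_3>0$.

Apply Lemma 2 with this $\mathcal N$ and with $\tau=\varepsilon/C_3$. Take $\epsilon$ so small that the values of $\varphi$ at $\epsilon$-close points of $\mathcal O$ differ by at most $\varepsilon$. To the filters $(w,v,u)$, add
$$\dot{\hat\varphi}=\varphi_0(w)-\hat\varphi+K'\chi_r(\vartheta)\sum_{k,j}\sigma_{kj}\big(\varphi(\xi_{kj}(\vartheta))-\hat\varphi\big).$$

Consider its bounded solution along a true trajectory, and put $E=\max(|\hat\varphi-\varphi(x)|-\varepsilon,\,0)$. By the first part of Lemma 2, for almost every $t$,
$$\dot E\le-\big(1+K'\chi_r(\vartheta)\chi_v(v)\big)E+C_3\mathbf 1_{\{x\notin\mathcal N\}} .$$
In particular, $E\le C_3$.

If $x$ has been in $\mathcal N$ at all times up to $t$, then $E(t)=0$. Otherwise, let $t'\le t$ be the last time outside $\mathcal N$. The second part of Lemma 2, applied on $[t'-2\tau,t']$, gives
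$$E(t)\le E(t')\le C_3e^{-K'\Delta}+2\tau C_3\le3\varepsilon$$
for large $K'$. Thus $|\hat\varphi-\varphi(x)|\le4\varepsilon$ on true trajectories.

All four blocks satisfy (4) with $P_i=1$. Lemma 1 gives a uniform exponential contraction that keeps these uniformly bounded solutions, and the estimate follows. ∎

### E. Proof of Proposition 1

Put $d=n-1$. Use polar coordinates $(\varrho,\phi)$ in the plane $(x_1,x_2)$, and let $\zeta=(\varrho,x_3,\dots,x_n)\in\mathbb R^d$. Consider the rotation $\dot\phi=1$, $\dot\zeta=0$. Let $\mathcal O=\{\zeta\in\mathcal A\}$, where $\mathcal A$ is a finite disjoint union of $d$-dimensional polytopes in $\{\varrho>0\}$. Near $\mathcal O$, set
$$h=\cos\phi+\sum_{i=1}^Nc_i(\zeta)\cos\big((i+1)\phi\big),$$
where $c$ is affine and injective near each polytope.

The output on any time interval determines $\phi$ and $c(\zeta)$. Its variation determines $\delta\phi$ and $Dc\,\delta\zeta$. Hence (A2) holds, and (A1) holds exactly when $c$ is injective on $\mathcal A$.

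Let $(G,\psi)$ be an output predictor. For each $y\in Y_{\mathcal O}$, a fixed iterate of the period map of (2) is a strict contraction. So (2) has a unique $2\pi$-periodic solution $z_y$, which attracts all solutions and depends continuously on the coefficients of $y$.

By Definition 2, some solution of (2) satisfies $\psi(z(t))=y(t)$ for all $t\ge0$. Passing to the limit along multiples of the period gives $\psi(z_y(t))=y(t)$. Thus $z_y$ solves $\dot z=G(z,\psi(z))$. By forward uniqueness, $y\mapsto z_y(0)$ is injective. Restricting to $\phi(0)=0$, we obtain a continuous injection
$$\mathcal S:c(\mathcal A)\to\mathbb R^m .$$
If $G(z,y)=Az+by$, then $\mathcal S$ is the restriction of an affine map on $\mathbb R^N$.

*First statement.* Take $N=2d+1$, with standard basis $(e_i)$. For each $i\le N$, split the other $2d$ indices into two sets of size $d$. Let $U_i$ and $V_i$ be the cubes $[-1,1]^d$ in the corresponding coordinate subspaces. The $2N$ cubes
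$$10i\,e_1+e_i+U_i,\qquad 10i\,e_1+V_i$$
are pairwise disjoint. Choose $\mathcal A$ and $c$ so that $c$ maps $\mathcal A$ bijectively onto their union. Assumption 1 then holds.

Every predictor gives a continuous injection of $\mathcal O$ into $\mathbb R^m$. Since $\mathcal O$ has nonempty interior, invariance of domain gives $m\ge n$.

Now suppose that $G$ is linear and $m<N$. The linear part of $\mathcal S$ has a nonzero kernel vector. Scale it so that a coordinate of largest modulus, say the $i$-th, equals $1$. It then belongs to $e_i+U_i-V_i$, so it is the difference of two points of $c(\mathcal A)$. This contradicts injectivity. Hence $m\ge N=2n-1$.

*Second statement.* Take $N=2d+2$, and let $c$ map the polytopes of $\mathcal A$ onto the $d$-dimensional faces of a $(2d+2)$-simplex. These faces overlap, so (A1) fails. By the van Kampen–Flores theorem [21, Thm. 5.1.1], the $d$-skeleton of a $(2d+2)$-simplex admits no continuous injection into $\mathbb R^{2d}$. Hence $m\ge2d+1=2n-1$. ∎
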